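# Learning to Reverse: Masked Diffusion Models of Any Depth Acquire Inverse Relations from Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) trained on "$A$'s child is $B$" can often complete "$B$'s parent is [**M**]". Existing theory traces this ability to correlated attention scores in a single layer. It does not explain how a deep model learns which relation inverts which, or why it avoids the false conclusion "$B$'s child is $A$". We answer both questions for networks of any depth trained by Langevin dynamics to approximate equilibrium. The network has one embedding per entity and $P$ shared parameters. The facts form an arbitrary simple graph of one-to-one relations between randomly named entities. If $m$ facts of a relation appear in both orders, the reverse error on the $n$ remaining facts is $\tilde O(P/m+P/n)$, and false reversals obey a similar bound. For standard encoders on $N$ entities, polylogarithmically many two-way facts suffice. Under a next-token objective, the same network reverses only $\tilde O(P)$ of the remaining facts, however large $m$ is. Finally, for rotary models with token-specific keys or phases, forward data at two consecutive distances already yields reversal.

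## 1 Introduction

An autoregressive model (ARM) that has memorized a fact in one order usually cannot retrieve it in the other (Berglund et al., 2024). MDMs suffer much less from this *reversal curse* (Kitouni et al., 2024; Nie et al., 2025).

The paper *Breaking the Reversal Curse: How Masked Diffusion Models Achieve Reverse Inference* (henceforth BRC) observed that the usual explanation has a gap. Masked training supervises $p(x=A\mid y=B)$, whereas the reverse query asks for $p(y=A\mid x=B)$. BRC connects the two through rotary position embeddings (RoPE): under distributional assumptions, the corresponding attention scores in one layer are positively correlated. Jeon et al. (2026) add a first-order analysis of training. They list deep models, inverse-relation semantics and harmful over-reversal as beyond the reach of that theory.

These questions concern the central benchmark. In a family tree, $B$ has both a parent $A$ and a child $C$. What was learned from "[**M**]'s child is $B$" must reach "$B$'s parent is [**M**]". It must not reach "$B$'s child is [**M**]", although that query uses exactly the trained words. Which queries belong together has to be learned from data.

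We prove that masked training learns this. The mechanism is a volume effect. If the shared weights treat two equivalent queries differently, then fewer embeddings answer both correctly. Every fact seen in both orders pays this cost. Noisy training therefore favors shared weights under which the two queries agree for almost every embedding, including embeddings that were never tested in reverse.

Our results are the following.

- **Reverse inference at any depth.** A number of two-way facts proportional to the number of shared parameters, up to logarithms, suffices to reverse almost all other facts. Answers may have several tokens and must be generated exactly (Theorem 3.2).
- **No over-reversal.** The trained model rarely swaps the entities while keeping the relation word (Theorem 3.3).
- **A separation between objectives.** If the first entity is never predicted from the second, almost no fact is reversed, even by a bidirectional encoder (Theorem 3.4).
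- **Reversal from forward data alone.** A shift symmetry of RoPE lets two forward distances replace reversed examples (Theorem 4.2).

The theorems apply to any training procedure whose output is close enough to the Gibbs distribution in relative entropy. We do not prove that this can be reached in polynomial time.

## 2 Preliminaries

### 2.1 Facts, Models and Training

**Facts.** There are $N$ entities and $R$ relations, with $N\ge16R$. A fact is a triple $(a,r,b)$ with $a\ne b$. For each relation, an entity is the subject of at most one fact and the object of at most one fact. No unordered pair of entities occurs in two facts. The graph is otherwise arbitrary.

Entities have names in $\Sigma^k$, where $|\Sigma|^k=N$. As in benchmarks with fictitious people, the naming $v\mapsto x_v$ is a uniformly random bijection. The corpus contains the forward sentence $x_a\,r\,x_b$ of every fact. For an arbitrary set of *two-way* facts, it also contains $x_b\,\bar r\,x_a$, where $\bar r$ is a separate word. The other facts are *one-way*. The graph and this split are fixed before the names are drawn.

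**Models.** The parameters $\theta$ consist of shared weights $W\in[-B,B]^P$ and one *row* in $[-1,1]^d$ for each name. We write $e_v$ for the row of $x_v$. At each masked position, the network outputs a distribution on $\Sigma$. This output may depend in any way on $W$, the visible tokens, and the rows of names that are completely visible.

For $k=1$, the rows form the usual input embedding table. For $k>1$, they form an entity memory, in the spirit of Févry et al. (2020).

**Training Objectives.** Let $s^M$ be the sentence $s$ with a set $M$ of its $2k$ name positions masked. The relation word stays visible. Given weights $w(M,i)\ge0$ for $i\in M$, define

$$
L(\theta)=-\sum_{s\in\text{corpus}}\ \sum_{M,\,i}w(M,i)\log p_\theta(s_i\mid s^M),
\qquad \omega=1+\sum_{M,\,i}w(M,i).
$$

The objective is **two-sided** if $w(M,i)\ge\big(|M|\binom{k}{|M|}\big)^{-1}$ whenever $M$ lies inside one name. Two examples are:

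- The usual MDM loss at inverse temperature $\beta\ge\binom{2k}{k}$. Integrating out the masking rate gives $w(M,i)=\beta\big(|M|\binom{2k}{|M|}\big)^{-1}$ and $\omega=1+2k\beta$.
- The MDM loss applied to each name with the other as prompt. Here $\omega=1+2k$.

The objective is **one-sided** if $w(M,i)=0$ whenever $M$ lies inside the first name. Next-token prediction is one-sided. So is block diffusion with a block boundary between the names.

**Training.** Let $\pi$ be the uniform distribution on the parameters. The Gibbs distribution is

$$
G(d\theta)=Z^{-1}e^{-L(\theta)}\pi(d\theta).
$$

It is the long-time limit of Langevin dynamics, that is, gradient flow with Gaussian noise, reflected at the boundary. We consider any procedure whose output law $\nu$, given the corpus, satisfies

$$
\mathbb E_x\,\mathrm{KL}(\nu\,\|\,G)\le\Gamma .
$$

An unsubscripted $\mathbb E$ averages over the names and over $\theta\sim\nu$.

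**Queries.** An entity $v$ can play $2R$ *roles*. Each role can be queried in two wordings.

| Role $c$ | Answer $y_{v,c}$ | Forward wording ($p_c$) | Reverse wording ($\bar p_c$) |
|---|---|---|---|
| $(r,+)$: subject of $(v,r,b)$ | $x_b$ | $x_v\ r$ [**M**] | [**M**] $\bar r\ x_v$ |
| $(r,-)$: object of $(a,r,v)$ | $x_a$ | [**M**] $r\ x_v$ | $x_v\ \bar r$ [**M**] |

Here [**M**] stands for $k$ masks. Let $p_c(y)$ and $\bar p_c(y)$ be the probabilities of generating $y$ by unmasking one token at a time in uniformly random order. They depend on $W$, the visible name $u$ and its row $e$. We write $p_c(y\mid v)$ when $(u,e)=(x_v,e_v)$. The two conditionals distinguished in BRC correspond to $p_{(r,-)}$ and $\bar p_{(r,-)}$.

Let $\ell_c(y)$ and $\bar\ell_c(y)$ be the parts of the two sentence losses whose masks lie inside the answer $y$.

### 2.2 Earlier Work on the Reversal Curse

Zhu et al. (2024) prove that simplified ARMs fail because the weights needed for reversal receive no useful update. Theorem 3.4 builds on this idea. Ma et al. (2026) overcome the curse in a one-layer ARM by adding identity examples.

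The closest positive result on transfer between query formats is that of Huang et al. (2025). They study gradient flow in a one-layer linear-attention model with fixed attention. Their guarantee requires a demonstration for each answer. For a one-to-one relation, a held-out answer has no such demonstration.

Coda-Forno et al. (2026) train with some facts in both orders and test on one-way facts, as we do. They find that masked models reverse facts, avoid false reversals, and fail when the source entity is never masked. Zheng et al. (2026) find that reversal fails across block boundaries. Section 3 proves counterparts of these four observations.

Our proof uses several established ideas. Integrating out private parameters to learn shared ones is the hierarchical Bayes view of Baxter (1997). Buzaglo et al. (2024) derive generalization of posterior samples from the prior volume of a reference network. Comparison with a planted distribution follows Achlioptas and Coja-Oghlan (2008), and the change of measure is standard in PAC-Bayes theory. The additional difficulty here is that every test entity has trained parameters of its own. The model memorizes the entire graph, so a generalization bound that counts all its parameters is vacuous.

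## 3 Reverse Inference at Any Depth

### 3.1 What Is Required of the Architecture

We make two assumptions, with $B,\Lambda\ge1$.

**(A1) Regularity.** Every output log-probability is bounded, measurable and $\Lambda$-Lipschitz in $W$ for the sup norm.

**(A2) A lookup is representable.** There is a $W^*$ whose output is uniform whenever both names contain a mask, and which satisfies

$$
\mathbb E_{e\sim\pi}\exp\Big(-\sum_{c\in\mathcal C}\big(\ell_c(y_c)+\bar\ell_c(y_c)\big)\Big)\ \ge\ e^{-1/N}N^{-|\mathcal C|}
$$

for every visible name, every set $\mathcal C$ of roles and all answers $(y_c)_{c\in\mathcal C}$.

Assumption (A2) concerns expressivity alone: some choice of weights reads each answer from its own block of the row. The architecture may also contain many networks that fit the corpus and reverse nothing.

Our bounds use the quantities

$$
C_0=1+P\log(4RN\omega\Lambda B),\qquad C=C_0+\Gamma+R,\qquad K=1100\,\omega R^2C\log N .
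$$

To instantiate them, take $\Sigma=\{\pm1\}^\kappa$. A *standard encoder* has $J$ residual layers of width $d$, without normalization. Each layer has $H$ softmax heads with $d\times d$ projections, followed by a ReLU MLP of width $4d$ with biases. The mask and relation words have trainable embeddings, and symbols are embedded by a trainable linear map. A visible name's row is added at its first token. The logit of $\sigma\in\Sigma$ at final state $h$ is $\langle\sigma,Uh\rangle$, with $U$ trainable.

**Proposition 3.1.** *Let $J\ge1$, $H\ge2$ and $d\ge2R\log_2N+\kappa+3$. Suppose the encoder uses either RoPE with some frequency in $[1/N,1/k]$, or learned absolute position embeddings. Then (A1) and (A2) hold with*

$$
B=(Nd\omega)^{O(1)},\qquad \log\Lambda=O\big(J^2\log(NdH\omega)\big),\qquad P=O(JHd^2).
$$

One may instead train free input and output vectors for all symbols. This adds $2dN^{1/k}$ shared parameters.

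### 3.2 Masked Training Learns the Inverse Relation

**Theorem 3.2 (Reverse inference).** *Assume (A1), (A2) and a two-sided objective. Suppose relation $r$ has $m\ge1$ two-way facts and $n\ge1$ one-way facts. Let $c$ be either role of $r$, and let $V_c$ be the $n$ entities that play it in a one-way fact. Then*

$$
\mathbb E\left[\frac1n\sum_{v\in V_c}p_c(y_{v,c}\mid v)\,\bar p_c(y_{v,c}\mid v)\right]\ \ge\ 1-K\Big(\frac2m+\frac1n\Big).
$$

The left side is the probability that independent generations in both wordings are exactly correct. For a standard encoder with $J,H,R,k,\omega,\Gamma$ fixed and $d=O(\log N)$, we have $K=O(\log^4N)$. Thus, if $n\ge m\ge\log^5N$, the reverse accuracy is $1-O(1/\log N)$. Training need not be close to equilibrium in total variation: the bound tolerates $\Gamma=o(m/\log N)$.

**Theorem 3.3 (No over-reversal).** *Assume (A1), (A2) and a two-sided objective. Suppose $m'\ge1$ entities play both roles of $r$. For a uniformly random fact $(a,r,b)$ of this relation, the expected probability that "$x_b\ r$ [**M**]" is completed by $x_a$ is at most $2K/m'$.*

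The average includes entities $b$ for which this query never occurs in training.

**Two-way facts cannot be dispensed with.** Suppose there are none. In a standard encoder, the embeddings of the words $\bar r$ are then exchangeable under $G$. An entity that is the object of $R$ facts has the same expected answer distribution for all $R$ reverse queries. The correct answers are distinct, so its average accuracy is at most $1/R$, whatever the attention correlations are.

**The dependence on $P$ is necessary in general.** Take $R=1$, disjoint pairs, and $N$ divisible by $8m$. Divide the names into $8m$ equal classes and add one weight $W_j$ per class. Multiply the logits of reverse-worded queries about names in class $j$ by $\max(W_j,0)/B$. Both assumptions still hold.

The two-way facts touch at most a quarter of the classes. In each other class, $W_j$ is uniform under $G$, so the answer is a uniform guess half the time. The reverse error is therefore at least $\frac38(1-1/N)$.

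### 3.3 One-Sided Training Does Not

**Theorem 3.4 (The curse persists).** *Assume (A1) and a one-sided objective. For every relation $r$ and any number of two-way facts,*

$$
\mathbb E\sum_{(a,r,b)\ \mathrm{one\text{-}way}}\bar p_{(r,-)}(x_a\mid b)\ \le\ K .
$$

*The same holds for any decoding rule that uses only $W$, $x_b$ and $e_b$.*

Suppose half the facts of a relation are two-way. Among the other half, masked training gets at most $3K$ wrong in expectation, and next-token training gets at most $K$ right. The network and corpus can be identical in the two runs. Theorem 3.4 relies on rows being used only as inputs. It does not cover entity tables tied to the output layer.

## 4 Why MDMs Learn to Reverse

### 4.1 Trained Rows Behave Like Random Rows

Let $\mathcal C_v$ be the set of roles played by $v$. At most one name is fully visible in each loss term, so

$$
L=L_0(W)+\sum_vL_v,\qquad
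L_v=\sum_{c\in\mathcal C_v}\ell_c(y_{v,c})+\sum_{c\in\mathcal C_v\ \text{two-way}}\bar\ell_c(y_{v,c}).
$$

Here $L_0$ collects the terms in which both names contain a mask. We regard $L_v$ as a function of $W$, a row $e$, a name $u$ and answers $y=(y_c)_{c\in\mathcal C_v}$.

**Lemma 4.1 (Transfer).** *Assume (A1) and (A2). For bounded measurable functions $\varphi_v(W,e,u,y)$, define*

$$
A_v(W)=\mathbb E_{u,e}\sum_{y}\exp(\varphi_v-L_v),
$$

*where $u$ and $e$ are uniform and independent, and $y$ ranges over tuples with distinct entries. Then*

$$
\mathbb E\sum_v\varphi_v\big(W,e_v,x_v,(y_{v,c})_c\big)\ \le\ K+\sup_W\sum_v\log A_v(W).
$$

The left side concerns trained rows, while the right side concerns random rows. Memorization costs $\log N$ per role played, but this cost cancels against the lookup $W^*$. Only $K$ remains.

To see how reversal follows, suppose the two wordings disagree with probability $\delta(W)$ on a random row. Each two-way fact contributes at most $-\delta(W)$ to $\sum_v\log A_v$. Rewarding errors on the one-way facts at a small rate $t$ contributes $O(nt\,\delta(W))$. For $t$ of order $m/n$, the total is nonpositive for every $W$. The expected number of errors is then at most $K/t$.

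### 4.2 RoPE Can Replace Reversed Examples

We now turn to forward-only data without relation words, modeled on the toy task of BRC. A vocabulary of $N$ tokens is divided arbitrarily into ordered pairs $(a,b)$. In training, $a$ precedes $b$ at each distance in a finite set $\mathcal D$ of positive integers. Exactly one of the two tokens is masked. Unlike in BRC, padding is excluded from attention.

The visible token enters only through its row. Let $p_\Delta(\cdot\mid W,e)$ be the prediction when it lies at offset $\Delta$ from the mask. The loss is

$$
L=-\sum_{(a,b)}\sum_{\Delta\in\mathcal D}\big[\log p_\Delta(a\mid W,e_b)+\log p_{-\Delta}(b\mid W,e_a)\big].
$$

Rows may now have any common prior. We retain (A1) and make two further assumptions.

**(A2′) Lookup.** Some $W^*$ satisfies $\mathbb E_e\prod_{\Delta\in\mathcal D\cup-\mathcal D}p_\Delta(y\mid W^*,e)\ge e^{-1/N}/N$ for all $y$.

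**(A3) Shift symmetry.** Some prior-preserving bijection $T$ satisfies $p_{\Delta+1}(\cdot\mid W,e)=p_\Delta(\cdot\mid W,Te)$ for all $W$, $e$ and $\Delta\in\mathbb Z$.

The identity $\mathbf R(\Delta+1)=\mathbf R(\Delta)\mathbf R(1)$ for RoPE matrices gives (A3) in two cases.

1. **One attention layer, with any number of heads and any residual MLP stack.** The row consists of the token's keys and values, with keys uniform in a ball and values uniform in a cube. The map $T$ rotates the keys by $\mathbf R(1)$.
2. **Any depth, with one modification.** The row also contains a vector of phases, uniform on the torus, which is added to the token's rotary angles in every layer. The map $T$ adds the RoPE frequencies to these phases.

With the readout of Proposition 3.1, both models also satisfy (A1) and (A2′); see Appendix B.7.

**Theorem 4.2 (Two distances suffice).** *Assume (A1), (A2′) and (A3), and suppose $g,g+1\in\mathcal D$. For every $\Delta\ge1$,*

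$$
\mathbb E\sum_{(a,b)}\big(1-p_{-\Delta}(a\mid W,e_b)\big)\ \le\ (g+\Delta+1)\big(P\log(2BN|\mathcal D|\Lambda)+\Gamma+2\big).
$$

At fixed distances and fixed $\Gamma$, the reverse error rate is thus $\tilde O(P/N)$. Agreement at two adjacent offsets propagates to other offsets, including those across the mask. This supports the thesis of BRC that RoPE couples the two conditionals. The proof uses only the group law, so it applies even to frequencies for which the correlation bound of BRC is not positive.

## 5 Conclusion

Near Langevin equilibrium, masked models of any depth learn inverse relations from few two-way facts and avoid false reversals. One-sided objectives fail with the same network and data. When position shifts can be absorbed into token parameters, forward data alone suffices.

The theory assumes a separate row for each entity, an unmasked relation word, and more examples than shared parameters. Polynomial training time remains open, as does the case of facts stored entirely in shared weights.

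## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
- J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 1997.
- L. Berglund et al. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". ICLR, 2024.
- [BRC] Breaking the reversal curse: How masked diffusion models achieve reverse inference. Manuscript.
- G. Buzaglo et al. How uniform random weights induce non-uniform bias. ICML, 2024.
- J. Coda-Forno, J. X. Wang and A. Chaudhry. The illusion of latent generalization. arXiv:2604.04943, 2026.
- T. Févry et al. Entities as experts. EMNLP, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Huang et al. Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887, 2025.
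- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
- M. Jeon, S. Shin, B. Kim, K. Lee and A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.
- O. Kitouni et al. The factorization curse. NeurIPS, 2024.
- X. Ma, Y. Huang, H. Zhu and S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.
- S. Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.
- B. Uria, I. Murray and H. Larochelle. A deep and tractable density estimator. ICML, 2014.
- Z. Zheng, C. Zhang, S. Yu and T. Zhao. The block boundary curse. arXiv:2612.13531, 2026.
- H. Zhu et al. Towards a theoretical understanding of the "reversal curse" via training dynamics. NeurIPS, 2024.

## A Notation and Standard Inequalities

| Symbol | Meaning |
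|---|---|
| $T_v$ | The tuple consisting of $v$ and its neighbors in the fact graph |
| $Z(W)$ | The average of $e^{-L}$ over the prior on the rows |
| $\nu^W,G^W,\pi^W$ | Marginal laws of the shared weights |
| $K_0$ | $1024R^2C\log N$ |

Each $T_v$ consists of at most $2R+1$ distinct entities, and each entity belongs to at most $2R+1$ such tuples.

We use two standard inequalities. The *Donsker–Varadhan inequality* states that, for probability measures $\mu,\rho$ and a function $F$ bounded above,

$$
\mathbb E_\mu F\le\mathrm{KL}(\mu\|\rho)+\log\mathbb E_\rho e^F. \tag{1}
$$

*Hoeffding's comparison* (Hoeffding, 1963, Theorem 4) concerns sums of $n$ draws from a finite population. If $S$ is drawn without replacement and $S'$ with replacement, then $\mathbb Ef(S)\le\mathbb Ef(S')$ for every continuous convex $f$.

## B Details on Theoretical Results

### B.1 The Shared Weights Carry Little Information

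**Lemma B.1.** *Under (A1), $Z\ge e^{-C_0}Z(W_0)$ for every $W_0$, and $\mathbb E_x\mathrm{KL}(\nu^W\|\pi^W)\le C_0+\Gamma$.*

*Proof.* The corpus has at most $2RN$ sentences, so $L$ is $2RN\omega\Lambda$-Lipschitz in $W$. The weights within sup distance $(2RN\omega\Lambda)^{-1}$ of $W_0$ have prior mass at least $(4RN\omega\Lambda B)^{-P}$. On this set, $Z(W)\ge e^{-1}Z(W_0)$. This proves the first claim.

It follows that $dG^W/d\pi^W=Z(W)/Z\le e^{C_0}$. Hence

$$
\mathrm{KL}(\nu^W\|\pi^W)\le\mathrm{KL}(\nu^W\|G^W)+C_0\le\mathrm{KL}(\nu\|G)+C_0 .\qquad\square
$$

### B.2 The Shared Weights Cannot Predict the Names

Answers are strongly dependent, since names are drawn without replacement and each fact is used from both ends. The next lemma controls this dependence. Its last step is the coloring argument of Janson (2004).

**Lemma B.2.** *Let $q\ge2$ and $N\ge4q$. Let $(S_j)$ be tuples of distinct entities, each of length at most $q$, with every entity in at most $q$ tuples. Let $f_j\ge0$ have mean one under independent uniform names. Then, for $\gamma=(32q^2\log N)^{-1}$,*

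$$
\mathbb E_x\prod_jf_j(x_{S_j})^\gamma\le e^{q/2}.
$$

*Proof.* By continuity, we may assume $f_j>0$. Put $\alpha=1/(4\log N)$.

First suppose the tuples are disjoint and cover $n\le N/2$ entities. Reveal their names $z_1,\dots,z_n$, tuple by tuple. Factoring each density into conditional densities gives

$$
\prod_jf_j=\prod_{i=1}^ng_i(z_i).
$$

Each function $g_i$ has mean one on $\Sigma^k$, and hence is at most $N$. It is determined by the earlier names in its own tuple.

Let $U_i$ be the set of names unused before step $i$, and let $\mu_i$ be the mean of $g_i^\alpha$ on $U_i$. By successive conditioning, $\prod_i g_i(z_i)^\alpha/\mu_i$ has expectation one. Cauchy–Schwarz and the AM–GM inequality give

$$
\Big(\mathbb E\prod_ig_i(z_i)^{\alpha/2}\Big)^2\le\mathbb E\prod_i\mu_i\le\max_i\mathbb E\,\mu_i^n. \tag{2}
$$

Fix $i$ and condition only on the earlier names in its tuple. This fixes $g_i$. Let $U$ be the set of all other names, so $|U|\ge N-q$. Then $U_i$ is a uniform subset of $U$ of size $N-i+1\ge n$.

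We have $\mu_i^n\le e^{n(\mu_i-1)}$. The exponent is the conditional expectation, given $U_i$, of the sum of $g_i^\alpha-1$ over a uniform $n$-subset of $U_i$. That subset is itself a uniform $n$-subset of $U$. Jensen's inequality and Hoeffding's comparison therefore yield

$$
\mathbb E\,\mu_i^n\le\Big(\frac1{|U|}\sum_{z\in U}\psi(g_i(z))\Big)^n,\qquad\psi(s)=e^{s^\alpha-1}.
$$

The function $\psi$ is increasing. It is concave on $[0,N]$, because $\psi''$ has the sign of $\alpha s^\alpha+\alpha-1$, while $\alpha\le1/4$ and $s^\alpha\le e^{1/4}$. The mean of $g_i$ on $U$ is at most $N/(N-q)$. Thus

$$
\mathbb E\,\mu_i^n\le\psi\Big(\frac N{N-q}\Big)^n\le e^{nq/(N-q)}\le e^q.
$$

By (2), $\mathbb E\prod_jf_j^{\alpha/2}\le e^{q/2}$ in the disjoint case.

In general, each tuple meets at most $q(q-1)$ others. Greedy coloring divides the tuples into at most $q^2$ families of disjoint tuples. Pack each family greedily into groups covering at most $N/2$ entities. Every group but the last covers more than $N/2-q\ge N/4$ entities, so four groups per family suffice. Hölder's inequality over the $4q^2$ groups, some possibly empty, finishes the proof, since $4q^2\gamma=\alpha/2$. $\square$

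Now take $q=4R$ and allow each $f_j$ to depend on $W$, with mean one for every $W$. Apply (1) to $\nu^W$ and $\pi^W$, average over $x$, and use Jensen's inequality. Lemmas B.1 and B.2 give $\gamma\,\mathbb E\sum_j\log f_j\le C_0+\Gamma+2R\le2C$. Therefore

$$
\mathbb E\sum_j\log f_j(W,x_{S_j})\le K_0. \tag{3}
$$

### B.3 Proof of Lemma 4.1

Let $Q_v(W,u,y)=\mathbb E_e\exp(\varphi_v-L_v)$. Given $x$ and $W$, apply (1) to the rows, whose prior is a product measure. The chain rule for relative entropy gives

$$
\mathbb E_\nu\sum_v(\varphi_v-L_v)\le\mathrm{KL}(\nu\|\pi)+\mathbb E_\nu\sum_v\log Q_v.
$$

By the definition of $G$,

$$
\mathrm{KL}(\nu\|\pi)+\mathbb E_\nu L=\mathrm{KL}(\nu\|G)-\log Z.
$$

Lemma B.1 and (A2) imply

$$
-\log Z\le C_0+1+L_0(W^*)+\sum_v|\mathcal C_v|\log N.
$$

Combining the three displays and averaging over $x$, we obtain

$$
\mathbb E\sum_v\varphi_v\le C+\mathbb E\big[L_0(W^*)-L_0(W)\big]+\mathbb E\sum_v\log\big(N^{|\mathcal C_v|}Q_v\big). \tag{4}
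$$

Since $W^*$ predicts uniformly when both names contain a mask,

$$
L_0(W^*)-L_0(W)=\sum_{\substack{(M,i):\ M\text{ meets}\\ \text{both names}}}w(M,i)\sum_s\log\big(|\Sigma|\,p_W(s_i\mid s^M)\big).
$$

For fixed $(M,i)$, the function $|\Sigma|\,p_W(s_i\mid s^M)$ of the two names has mean one, because $s_i$ is hidden. Each entity occurs in at most $4R$ sentences. By (3), the middle term of (4) is at most $(\omega-1)K_0$.

For the last term, set

$$
f_v=\frac{N^{|\mathcal C_v|}\,Q_v\,\mathbf 1[y\text{ has distinct entries}]}{A_v(W)}.
$$

This function of the names in $T_v$ has mean one, and its indicator equals one at the true names. By (3), the last term of (4) is at most $K_0+\sup_W\sum_v\log A_v(W)$. Finally, $C+\omega K_0\le K$. $\square$

### B.4 Proofs of Theorems 3.2 and 3.3

Under a uniformly random unmasking order, the probability that the masked set is at some point $M$ and that $i$ is revealed next is $\big(|M|\binom k{|M|}\big)^{-1}$. For a two-sided objective, Jensen's inequality gives the usual any-order likelihood bounds (cf. Uria et al., 2014):

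$$
e^{-\ell_c(y)}\le p_c(y),\qquad e^{-\bar\ell_c(y)}\le\bar p_c(y). \tag{5}
$$

Consequently, any role may be summed out of $A_v$ at a factor of at most one. In particular, $A_v\le1$ when $\varphi_v=0$. We also use

$$
e^{tz}\le1+(e^t-1)z\quad(0\le z\le1),\qquad \log(1+\lambda)\ge\frac\lambda{1+\lambda}.
$$

**Proof of Theorem 3.2.** Set $\lambda=m/(2n)$ and $t=\log(1+\lambda)$. Take $\varphi_v=t\big(1-p_c(y_c)\bar p_c(y_c)\big)$ for $v\in V_c$, and $\varphi_v=0$ otherwise. Fix $W$ and define the agreement probability

$$
s=\mathbb E_{u,e}\sum_yp_c(y)\bar p_c(y)\in[0,1].
$$

For each of the $m$ entities that play $c$ in a two-way fact, (5) gives $A_v\le s$.

Cauchy–Schwarz gives $\mathbb E_{u,e}\sum_yp_c(y)^2\bar p_c(y)\ge s^2$. Hence, for $v\in V_c$,

$$
A_v\le\mathbb E_{u,e}\sum_yp_c(y)\Big[1+\lambda\big(1-p_c(y)\bar p_c(y)\big)\Big]\le1+\lambda(1-s^2)\le1+2\lambda(1-s).
$$

All other entities have $A_v\le1$. Since $\log z\le z-1$,

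$$
\sum_v\log A_v\le(1-s)(2\lambda n-m)=0.
$$

Lemma 4.1 now bounds $\mathbb E\sum_{v\in V_c}(1-p_c\bar p_c)$ by $K/t\le K(2n+m)/m$. Dividing by $n$ proves the theorem. $\square$

**Proof of Theorem 3.3.** Let $n_r\ge m'$ be the number of facts of $r$, and abbreviate its two roles by $+$ and $-$. Set $\lambda=m'/n_r\le1$ and $t=\log(1+\lambda)\ge\lambda/2$. Take $\varphi_v=t\,p_+(y_-)$ for the $n_r$ entities that play role $-$, and $\varphi_v=0$ otherwise. For fixed $W$, let

$$
s=\mathbb E_{u,e}\sum_yp_-(y)p_+(y).
$$

If $v$ plays $-$ but not $+$, then $A_v\le1+\lambda s$. If it plays both, the sum defining $A_v$ excludes $y_+=y_-$, so

$$
A_v\le\mathbb E_{u,e}\sum_yp_-(y)\big(1-p_+(y)\big)\big(1+\lambda p_+(y)\big)\le1-s+\lambda s.
$$

Thus $\sum_v\log A_v\le s(\lambda n_r-m')=0$. By Lemma 4.1, the average false-reversal probability is at most $K/(n_rt)\le2K/m'$. $\square$

### B.5 Proof of Theorem 3.4

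Fix a one-way fact $(a,r,b)$. Under a one-sided objective, $L_b$ involves only sentences that begin with $x_b$. None of them mentions $a$, because the fact is one-way and no other fact joins this pair.

Under $G$, given $x$ and $W$, the rows are independent and $e_b$ has density proportional to $e^{-L_b}$. This density is a function of $W$ and the names in $T_b\setminus\{a\}$. Write $\bar p=\bar p_{(r,-)}$ and define

$$
h_b(W,x_{T_b})=1+2\,\mathbb E_G\big[\bar p(x_a\mid b)\,\big|\,x,W\big].
$$

Averaging over an independent uniform $x_a$ shows that $h_b$ has mean $1+2/N$.

Apply (1) to the conditional laws of the rows under $\nu$ and $G$, and use $e^z\le1+2z$ on $[0,1]$. Then apply (3) to the functions $h_b/(1+2/N)$. Summing over the one-way facts of $r$ gives

$$
\mathbb E\sum\bar p(x_a\mid b)\le\Gamma+\mathbb E\sum\log h_b\le\Gamma+K_0+N\log(1+2/N)\le K.
$$

We used only that $\bar p(\cdot\mid b)$ is a distribution determined by $W$, $x_b$ and $e_b$. $\square$

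### B.6 Proof of Theorem 4.2

Let $j=g+\Delta$ and $t=\log(1+1/j)\ge1/(j+1)$. For each token $v$, let $y_v$ be its partner. Put $o_v=g$ if $v$ is second in its pair, and $o_v=-g-1$ if it is first. In both cases, $v$ is trained at offsets $o_v$ and $o_v+1$. Define

$$
X=\sum_v\big(1-p_{o_v-j}(y_v\mid W,e_v)\big).
$$

All terms are nonnegative, and those of the second tokens are the errors in the theorem.

Fix $W$ and discard the loss terms at all other offsets. By (A3), the prior average of $e^{tX-L}$ over the rows is at most $\prod_vQ(y_v)$, where

$$
Q(y)=\mathbb E_e\Big[p_0(y)\,p_1(y)\,e^{t(1-p_{-j}(y))}\Big].
$$

Draw $e$ from the prior, and then draw $Y_i\sim p_i(\cdot\mid W,e)$ independently for $i\in\mathbb Z$. By (A3), $\delta=\Pr(Y_i\ne Y_{i+1})$ does not depend on $i$. A union bound gives $\Pr(Y_0\ne Y_{-j})\le j\delta$. Hence

$$
\sum_yQ(y)\le\Pr(Y_0=Y_1)+\frac1j\Pr(Y_0\ne Y_{-j})\le1.
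$$

Every token is the partner of exactly one token. By AM–GM, $\prod_vQ(y_v)\le N^{-N}$ for every $W$.

The loss is $N|\mathcal D|\Lambda$-Lipschitz in $W$. The argument of Lemma B.1, together with (A2′), gives

$$
Z\ge e^{-2}\,(2BN|\mathcal D|\Lambda)^{-P}\,N^{-N}.
$$

Therefore $\log\mathbb E_Ge^{tX}\le P\log(2BN|\mathcal D|\Lambda)+2$. Applying (1) to $\nu$ and $G$ and dividing by $t$ completes the proof. $\square$

### B.7 Proof of Proposition 3.1

**Regularity.** Attention outputs are convex combinations of values, so all activations are at most $(BdH)^{O(J)}$. On this range, each layer is Lipschitz in its input and weights with constant $(BdH)^{O(J)}$. Log-softmax is 2-Lipschitz in the sup norm. Composing the layers gives $\log\Lambda=O(J^2\log(BdH))$.

**Lookup.** We construct $W^*$ in the first layer and set the weights of later layers to zero. Only the outputs at masked positions then matter. Let $\Omega$ be a large number, chosen below.

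Reserve $n_0=2Rk\kappa=2R\log_2N$ *data* coordinates, with a block of $\kappa$ for each role and answer position. Reserve also $\kappa$ *output* coordinates and three coordinates called *mask*, *flag* and *index*.

Embed symbols as zero and the mask token as the unit mask vector. Number the relation words $j=1,\dots,2R$, and give word $j$ flag $\Omega$ and index $j\Omega$. At most one position carries a row, and that position is not masked.

The first head has zero queries, so it attends uniformly. Its value map multiplies the data coordinates by $2k+1$ and the index by $(2k+1)/\Omega$. Each masked position receives the data coordinates of the visible row, or zero if there is none. It also receives index $j+O(1/\Omega)$.

The second head uses the rotary plane with frequency $\vartheta\in[1/N,1/k]$. Its query reads the mask coordinate, and its key reads the flag divided by $\Omega$. Orient and scale them so that the relation word at offset $\Delta$ has scaled score $\sin(\vartheta\Delta)$. All other scores then have magnitude at most $1/\Omega$. Its value writes the flag divided by $\Omega$ into the index. The total index at a masked position is

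$$
\zeta=j+\frac{e^{\sin\vartheta\Delta}}{e^{\sin\vartheta\Delta}+2k}+O(1/\Omega).
$$

Since $|\vartheta\Delta|\le1$, the $F=4Rk$ nominal values for $1\le|\Delta|\le k$ are separated by at least a constant multiple of $1/(Nk)$.

With absolute positions, omit the second head and let position $i$ add $i/(2k+2)$ to the index. The nominal values are again separated, and the error is $O(k/\Omega)$.

Sort the nominal values as $\zeta_1<\dots<\zeta_F$. Each determines a role and an answer position, and hence a data block $z^{(f)}\in[-1,1]^\kappa$. The two wordings of a role use the same blocks. Put $z^{(0)}=0$, $t_1=0$, and $t_f=(\zeta_{f-1}+\zeta_f)/2$ for $f\ge2$.

For $\Omega$ at least a large constant times $Nk$, the perturbed index is on the correct side of each threshold, with $\Omega|\zeta-t_f|\ge2$. Coordinatewise,

$$
\mathrm{ReLU}\big(\Omega(\zeta-t_f)+z^{(f)}-z^{(f-1)}\big)-\mathrm{ReLU}\big(\Omega(\zeta-t_f)\big)=\big(z^{(f)}-z^{(f-1)}\big)\mathbf 1[\zeta>t_f].
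$$

The sum over $f$ telescopes to the required block and uses $2F\kappa=4n_0\le4d$ neurons. Write this sum to the output coordinates, and let $U$ read them with factor $\Omega$.

If no row is visible, the output is exactly uniform. Otherwise, each output bit equals the sign of its data coordinate $z$ with probability $(1+e^{-2\Omega|z|})^{-1}$.

Fix answers for a set $\mathcal C$ of roles, and let $\varepsilon=1/(4Nn_0)$. The relevant coordinates all have the required signs and magnitude at least $\varepsilon$ with probability

$$
\Big(\frac{1-\varepsilon}2\Big)^{k\kappa|\mathcal C|}\ge e^{-1/(2N)}N^{-|\mathcal C|}.
$$

On this event, the total loss in (A2) is at most $4R\omega\kappa e^{-2\Omega\varepsilon}$. This is at most $1/(2N)$ for a suitable $\Omega=(Nd\omega)^{O(1)}$. All weights are polynomially bounded, which proves (A2). $\square$

**The models of Section 4.2.** Regularity follows in the same way, because rotations preserve norms. For (A2′), set the queries, the mask's embedding and value, and the MLPs to zero. Let one uniform head copy $\kappa=\log_2N$ cube-distributed coordinates of the row, and read them with factor $\Omega$. The prediction is independent of the offset. The preceding estimate, with $\varepsilon=1/(4N\kappa)$ and $\Omega=(N|\mathcal D|)^{O(1)}$, gives (A2′).
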